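# Parse Completion: Short Examples for the Whole Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

A parse completion learner adds rules to its grammar only when a positive example fails to parse. Nowlan showed that if a language has a Chomsky Normal Form grammar with $n$ non-terminals, then examples of length at most $2^{2n-1}$ give the learner an initial grammar from which the language can be reached. He gave no length bound for the examples that generalize this initial grammar.

We show that $n$ initial examples of length below $6\cdot 2^n$ suffice, a length that is optimal up to a constant factor. Our main result bounds the whole induction. For every such grammar, ambiguous or not, there is a sequence of polynomially many examples, all of length $n^{O(1)}2^n$, on which some branch of the learner's search ends in a grammar for exactly the target language. No computable bound exists if the learner must instead acquire the target grammar's own rules. With length $2^{O(n)}$, and with no polynomial bound on the number of examples, each generalizing example can be made to add exactly one rule. For right linear grammars both constructions use examples of polynomial length. Throughout, the examples and their order are chosen by a teacher who knows the target.

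## 1 Introduction

A failure-driven learner can be taught only through examples that it gets wrong. When the learner's knowledge is a grammar, a teacher who wants a rule added must find a string that the present grammar cannot derive. If the target grammar is ambiguous, such strings may be scarce. Every short string that uses the missing rule may already have some other derivation.

Nowlan [10] studied this kind of learning under the name *parse completion*. He divided it into two phases. The first builds a grammar $G_S$ for a finite language by introducing new non-terminals. The second generalizes $G_S$ using old non-terminals only. His main theorem says that every context free language without the empty string can be reached in this way, and his proof bounds the strings of the first phase by $2^{2n-1}$. For the second phase he asserts that each missing rule is required by some string, but he does not bound its length. We ask how long the examples of both phases need to be.

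Several other lines of work come close to this question. The Synapse system of Nakamura and Matsumoto [8, 9] also generates rules from incomplete parses. Potashnik [11] proves a recovery guarantee for a different learner, on the assumption that the target can be reached by bounded rule increments which the data witness. Dupont, Miclet and Vidal [3] describe the automata that can be reached by merging states from a sample that exercises every transition. Samples that exercise every rule, and their relation to the shortest yields of non-terminals, are discussed by Eyraud, Heinz and Yoshinaka [4]. Kuriyama [7] gives exact sample costs for particular grammar families and learners. Exercising a rule is easier than forcing a failure, and we know of no earlier length bound for Nowlan's second phase on arbitrary grammars.

Neighbouring results might suggest that no such bound exists. Context free grammars lack characteristic samples of polynomial size [2], and the number of examples needed for uniform generation from them has no computable bound [1]. We find the same obstacle in parse completion, and then show how a teacher can avoid it.

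## 2 The Results in Outline

Let the target have a Chomsky Normal Form (CNF) grammar with $n$ non-terminals and $m$ rules. The table compares our bounds with the earlier one. Definitions are given in Section 3.

| | Length, first phase | Length, second phase | Number of examples |
|---|---|---|---|
| Nowlan [10] | $2^{2n-1}$ | no bound given | finite |
| Theorem 1 | $6\cdot 2^n$ | no bound given | $n+m$ |
| Theorem 2 | $n^{O(1)}2^n$ | $n^{O(1)}2^n$ | $m^{O(1)}$ |
| Theorem 3 (one rule per generalization) | $2^{O(n)}$ | $2^{O(n)}$ | finite |

Length $2^{n-1}$ is sometimes necessary. Theorem 1 is therefore optimal up to a constant factor, and Theorem 2 up to a polynomial factor.

Theorem 1, proved in Section 4, rests on a sharpened pumping argument. Section 5 shows that the second phase cannot be bounded by teaching the target's rules directly.

Sections 6 and 7 prove Theorems 2 and 3. The idea is to *withhold the short strings*. The learner is led to build several copies of each non-terminal, and at first it uses them only in long strings. As long as its grammar derives nothing short, the teacher can cause a failure by showing a somewhat shorter string. Once every long string of the target is derivable, any string that is still missing is short and can be taught directly.

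## 3 The Parse Completion Model

We use two rule formats: CNF, with rules $A\to BC$ and $A\to a$, and right linear, with rules $A\to aB$ and $A\to a$. A rule is *binary* if its right hand side (RHS) has two symbols.

The target grammar $G$ has start symbol $S$, $n$ non-terminals and $m$ rules. Its language $L$ is non-empty, and we discard non-terminals that occur in no complete derivation. A *word* of $A$ is a terminal string derivable from $A$. A *context* of $A$ is a pair $(u,v)$ of terminal strings with $S\Rightarrow^* uAv$, and its length is $|uv|$. We write $L_H(X)$ for the set of words of $X$ in a grammar $H$.

**Definition:** Let $H$ be the learner's grammar and let $w\notin L(H)$. A *completion* on $w$ chooses a derivation tree in the given format, with root $S$ and yield $w$, and adds those of its rules that $H$ lacks. The completion is *structural* if every non-terminal on the RHS of an added rule is new and labels just one node. It is *generalizing* if every label in the tree is old.

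**Definition:** A *course* starts from the grammar with no rules. It first presents strings called *seeds*, in non-decreasing order of length, each with a structural completion. The result is $G_S$. It then presents further strings, each with a generalizing completion. The course *reaches* $L$ if its last grammar generates $L$.

For example, the seed $aa$ may produce $S\to X_1X_2$, $X_1\to a$, $X_2\to a$. The string $aaa$ then fails to parse. One completion adds $X_2\to X_1X_2$, and this course reaches $aa^+$.

A course is a branch of the search made by the least-commitment algorithm of [10, Figure 4], which tries all partitions and labellings. The grammars reachable in the second phase form Nowlan's partial order above $G_S$. As in his theorem, only the seeds are ordered by length, and no branch is pruned in favour of another. We follow [10, Section 3] in not forcing the learner to extend a partial parse as far as possible before adding rules.

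In all our courses each non-terminal of $H$ has a *type*, which is a non-terminal of $G$. The symbol $S$ has type $S$, and replacing symbols by their types turns each rule of $H$ into a rule of $G$. Hence $L(H)\subseteq L$ at all times.

To *plant* a string with a given $G$-tree is to present it as a seed and give every non-terminal node below the root a new label, whose type is the former label. Planted trees share only their root symbol. Distinct strings can therefore be planted in any order, including order of length, and the resulting grammar generates exactly those strings. All our seeds will be planted.

**Observation (late planting):** Suppose that $S$ occurs on no RHS during a course, and that its last grammar does not generate $w\in L$. Then $w$ may be planted among the seeds without disturbing the course. Doing so adds only $w$ to each later language, and $w$ is not one of the other examples.

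## 4 A Bound for the Seeds

The seeds need only supply a copy of each non-terminal that is required. The usual estimate, which hangs a shortest tree from each node of a simple path, exhibits any one non-terminal in a string of length $O(n2^n)$. We remove the factor $n$. We also make sure that the strings are distinct, since a repeated string causes no failure.

Let $t(A)$ be the length of a shortest word of $A$. Put $t(a)=1$ for terminals, and extend $t$ additively. The *excess* of a rule $A\to\alpha$ is $t(\alpha)-t(A)\ge 0$. A node is *costly* if its rule has positive excess. The yield of a tree with root $A$ has length $t(A)$ plus the total excess of its nodes.

Call a tree *minimal* if it has no costly node. Along a path of non-terminals in a minimal tree, $t$ strictly decreases, so no label repeats. A minimal CNF tree with $j$ distinct non-terminals thus has a yield of length at most $2^{j-1}$.

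**Lemma 1:** Consider a CNF grammar with at most $r$ non-terminals, all of which occur in complete derivations.

(a) If a word of $A$ is not a shortest one, then $A$ has a word that is shorter by between $1$ and $2^r$.

(b) If a context of $A$ has length at least $2^{r+1}$, then $A$ has a context that is shorter by between $1$ and $3\cdot 2^r$.

**Proof:** For (a), replace the subtree at a lowest costly node by a minimal tree. The length drops by the excess of that node, which is at most $2^r$.

For (b), fill the hole of the context with a minimal tree, and let $\pi$ be the path of proper ancestors of the hole. If some costly node lies off $\pi$, treat a lowest such node as in (a).

Otherwise let $\rho_1,\rho_2,\dots$ be the rules along $\pi$. Fix a minimal tree $D_X$ for each non-terminal $X$. Let $R_0$ be the set of non-terminals in $D_S$. Obtain $R_i$ from $R_{i-1}$ by adding the non-terminals in $D_Y$ and $D_Z$, where $YZ$ is the RHS of $\rho_i$. Then $t(S)\le 2^{|R_0|}$, and $\rho_i$ has excess at most $2^{|R_i|}$.

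It follows that $t(S)$ and the excesses of the rules $\rho_i$ with $R_i\ne R_{i-1}$ sum to less than $2^{r+1}$. So there is a first index $l$ at which the excess is positive and $R_l=R_{l-1}$. The excesses of $\rho_1,\dots,\rho_l$ sum to less than $3\cdot 2^r$.

Let $B$ label the child of the $l$th node that leads to the hole, or is the hole. Since $B\in R_{l-1}$, it occurs in $D_Y$ for a child $Y$ of some $\rho_j$ with $j<l$, or it occurs in $D_S$, in which case put $j=0$. Apply $\rho_1,\dots,\rho_j$ as on $\pi$, and finish the tree with the trees $D_X$. At this occurrence of $B$, substitute the original subtree that contains the hole. The total excess has fallen by that of $\rho_{j+1},\dots,\rho_l$, which lies between $1$ and $3\cdot2^r$. ∎

**Theorem 1:** If $G$ is in CNF, then $L$ is reached by a course with at most $n$ seeds, each of length less than $6\cdot 2^n$, and at most $m$ generalizing examples. For each $n\ge2$, some such language requires a seed of length $2^{n-1}$.

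**Proof:** We choose distinct strings $w_i$ with $G$-trees $T_i$. Let $U_i$ be the set of non-terminals in $T_1,\dots,T_i$, and let $\ell_i$ be the greatest length among $w_1,\dots,w_i$. Take $T_1$ minimal, so that $\ell_1\le 2^{|U_1|}$.

Given $w_1,\dots,w_i$, consider the other strings of $L$ that have a tree containing a non-terminal outside $U_i$. If there are none, stop. Otherwise let $w_{i+1}$ be a shortest one, let $T_{i+1}$ be such a tree, and put $r=|U_{i+1}|$. Write $w_{i+1}=uyv$, where $y$ is the yield of a node labelled $A\notin U_i$.

Suppose $|w_{i+1}|>3\cdot2^r$. In the grammar formed by the rules of $T_{i+1}$, either $y$ is not a shortest word of $A$, or $|uv|\ge 2^{r+1}$. Lemma 1 gives a string, shorter by between $1$ and $3\cdot2^r$, whose tree still contains $A$. By the choice of $w_{i+1}$, that string is one of $w_1,\dots,w_i$. In every case, therefore,
$$\ell_{i+1}\le \ell_i+3\cdot 2^{|U_{i+1}|}.$$
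The sets $U_i$ grow strictly. So we stop after at most $n$ strings, all shorter than $6\cdot2^n$. Every string of $L$ then has a tree labelled within the last set $U$.

Plant these strings, and select one copy of each member of $U$, with $S$ as its own copy. While some string of $L$ is missing, present it, using its tree over $U$ relabelled by the selected copies. Each such step adds the copy of a further rule of $G$, so there are at most $m$ steps.

For the lower bound, $\{a^{2^{n-1}}\}$ has a CNF grammar with $n$ non-terminals and none with only one. Its single string must therefore be a seed. ∎

## 5 An Obstacle to Generalization

The proof of Theorem 1, like Nowlan's, has the learner acquire the rules of $G$ itself. The examples needed for this cannot be bounded.

We use Hartmanis's method of valid computations [5, 6] in the following form. From a deterministic Turing machine one can compute a context free grammar for $D=\{0,1\}^+\setminus V$. Here $V$ is empty if the machine does not halt on blank tape. Otherwise $V=\{z\}$, where $z$ codes the computation, contains both letters, and is longer than the running time.

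**Proposition:** No computable function $\beta$ has the following property. Every CNF grammar $G$ with $m$ rules has subsets of rules $H\subset H'$ such that $L(H')=L(G)$ and $H'$ arises from $H$ by a completion on a string of length at most $\beta(m)$.

**Proof:** Let $D_1$ and $D_2$ be the start symbols of disjoint CNF grammars for $D$. Add the rules
$$S\to D_1E_1\mid E_2D_2,\qquad E_1\to C_1U_1,\qquad E_2\to U_2C_2,$$
$$C_i\to\#,\qquad U_i\to U_iU_i\mid 0\mid 1\qquad(i=1,2).$$
The two halves of this grammar generate $D\#\{0,1\}^+$ and $\{0,1\}^+\#D$.

Suppose the machine halts. The strings $x\#z$ with $x\in D$ are derivable only in the first half. So in $H'$ the symbol $D_1$ derives all of $D$, and $U_1$ has all three of its rules. The first half of $H'$ therefore generates all of $D\#\{0,1\}^+$. The same reasoning applies to the second half.

The tree of the last completion lies in one half, so the other half of $H'$ was already in $H$. The example is missing from the language of that other half, and hence contains $z$. Thus $\beta$ would bound the running time of every halting machine, which is impossible. ∎

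## 6 A Grammar Hidden in Long Strings

From now on $G$ may have either format. We give it a new start symbol, again called $S$, that occurs on no RHS. This adds at most one non-terminal and at most doubles the number of rules, and we keep the names $n$ and $m$. Let $b$ be the number of binary rules, so that $b\le n^3$ in CNF.

A non-terminal is *finite* or *infinite* according to its number of words. Terminals count as finite symbols. A non-terminal is *deep* if it has infinitely many contexts, and *shallow* otherwise. Three facts about a rule are immediate:

- The children of a finite non-terminal are finite.
- The non-terminal children of a deep non-terminal are deep.
- A non-terminal with an infinite sibling is deep.

The *weight* of a tree is the number of its costly nodes that have infinite labels. For infinite $A$, let $t_k(A)$ be the least length of the yield of a tree with root $A$ and weight at least $k$. Put $\tau=3n2^n$ for CNF and $\tau=n$ for right linear grammars.

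**Lemma 2:**

(a) Words of finite non-terminals and contexts of shallow non-terminals have length at most $\tau$.

(b) For every $\ell\ge0$, each infinite non-terminal has a word, and each deep non-terminal has a context, with length in $[\ell,\ell+\tau]$.

(c) A tree of weight $k$ has a yield of length at most $(k+1)\tau$.

(d) For infinite $A$, $t_k(A)$ is strictly increasing in $k$, and $t_k(A)\le(k+1)\tau$.

**Proof:** (a) No label repeats on a path below a finite non-terminal. No label repeats on a path from the root to a shallow non-terminal either, and all siblings along such a path are finite. In CNF this gives the bounds $2^{n-1}$ and $n2^{n-1}$. In the right linear format it gives $n$.

(b) Take a shortest word or context of length at least $\ell$. If it were longer than $\ell+\tau$, we could shorten it by between $1$ and $\tau$. In CNF this is Lemma 1. In the right linear format we delete a simple cycle.

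(c) Cut the edges from the $k$ counted nodes to their non-terminal children. No label repeats on a path inside a piece, because $t$ strictly decreases along the infinite labels and finite labels never repeat. In CNF there are at most $2k+1$ pieces, each producing at most $2^{n-1}$ terminals. In the right linear format there are at most $k+1$ pieces, each producing at most $n$.

(d) By (c), trees of arbitrarily large weight exist. Replacing the subtree at a lowest counted node by a minimal tree shortens the yield and lowers the weight by exactly one. This proves strict growth. It also shows that $t_k(A)$ is attained at weight exactly $k$, so (c) gives the bound. ∎

We shall tell strings apart by their approximate lengths. Put $W=10\tau$, and say that a string or context of length $\ell$ has *level* $\lfloor \ell/W\rfloor$. A *$j$-word* or *$j$-context* is one with length in $[jW,jW+\tau]$. Lemma 2(b) supplies these for every $j\ge0$. The level of a concatenation is at least the sum of the levels of its parts. Equality holds when there are at most nine parts and each is a $j$-word or $j$-context for some $j$.

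Next we define an auxiliary grammar $\Gamma$, which depends on an integer $M\ge1$. A *place* is an occurrence of a deep infinite non-terminal on the RHS of a rule of $G$. There are at most $2b$ places. The grammar $\Gamma$ contains the deep finite non-terminals of $G$ with their rules. It also contains *large* non-terminals $[p,k]$, where $p$ is a place and $0\le k\le M$. The type of $[p,k]$ is the symbol that occurs at $p$.

Suppose that all the non-terminal children in a rule $\rho$ are deep. A *version* of its RHS replaces each place $p$ in it by some $[p,i]$. The *index* of the version is the sum of these numbers $i$. Let $\chi(\rho)$ be $1$ if $\rho$ has positive excess, and $0$ otherwise. For $[p,k]$ of type $A$, we put $[p,k]\to\alpha$ in $\Gamma$ whenever $\alpha$ is a version of the RHS of a rule $\rho$ of $A$ and
$$\operatorname{index}(\alpha)+\chi(\rho)\ge k.$$

By induction on trees, $[p,k]$ derives exactly the yields of the $G$-trees with root $A$ and weight at least $k$. To derive such a yield, give each infinite child the smaller of $M$ and the weight of its subtree.

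A rule of a large non-terminal is *branching*, *linear* or an *exit* according as it has two, one or no large children. A large non-terminal records its place, so it always stands on the same side of a RHS. For the same reason, *the large child of a linear rule determines the whole RHS*.

The next lemma is the centre of the construction. It teaches $\Gamma$ one rule at a time while keeping every short string underivable.

**Lemma 3:** Let $L$ be infinite and let $M,K\ge1$. There is a course whose last grammar $H$ contains the non-terminals of $\Gamma$, has $S$ on no RHS, and satisfies the following.

1. Every string of $L(H)$ is longer than $K$.
2. For each non-terminal $X$ of $\Gamma$ we have $L_\Gamma(X)\subseteq L_H(X)$. Every word in the difference is longer than $K$, and the difference is empty for finite $X$.
3. Every generalizing completion adds exactly one rule.

For a fixed polynomial $Q$ in $n$, $b$, $M$ and $\lceil K/\tau\rceil$, the course has at most $mQ$ examples, each of length at most $\tau Q$.

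**Proof:** Let $X_1,\dots,X_s$ be the large non-terminals, and let $q\le s^2$ be the number of linear rules. Put
$$\sigma=(s+1)^3,\qquad N=20\sigma(q+1)+2\lceil K/W\rceil .$$
Let $e_i=i(s+1)$ if the place of $X_i$ is on the left, and $e_i=i(s+1)^2$ if it is on the right.

*The seeds.* Each seed consists of a context and a word that meet at a marked node.

- For each $X_i$, plant an $(N^2+i)$-context of its type, filled with an $(N+e_i)$-word. Name the marked node $X_i$.
- For each deep finite $F$, plant a seed with a marked node of that type. Name the node $F$.
- For each deep infinite $A$ and each $1\le j\le N^2$, plant two *reserve* seeds with a marked node of type $A$. One has a $j$-context and the other has a $j$-word.

Seeds of the first kind have the distinct levels $N^2+N+i+e_i$. In every other seed we are still free to choose a long context or a long word. We use this freedom to give those seeds the distinct levels $2N^2+1,2N^2+2,\dots$. Call a string *far* if its level exceeds $2N^2$.

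The reserves provide two operations on a large non-terminal $X$. Each adds one rule.

- To give $X$ a *gate* of level $j$, take the reserve with a $j$-context of the type of $X$. Copy the rule at the parent of the marked node, with $X$ in place of that node. The gate is the resulting context of $X$.
- To give $X$ a *feed* of level $j$, take the reserve with a $j$-word of the type of $X$. Add $X\to\alpha$, where $\alpha$ is the RHS at the marked node. The feed is the resulting word of $X$.

The context and word in the seed of $X_i$ count as its first gate and first feed. Throughout the construction, every string of $L(H)$ is either far or of the form $uxv$, where $(u,v)$ is a gate of some large $X$ and $x\in L_H(X)$. Until exit rules are added, each derivation of such an $x$ uses at least one feed. Adding a gate changes none of the sets $L_H(X)$ for $X$ in $\Gamma$. No example after Stage 1 will be far.

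*Stage 1: finite non-terminals.* Treat the deep finite non-terminals with children before parents. When $F$ is treated, its only context in $H$ is its seed context $(u,v)$. The strings of $L(H)$ at the level of that seed are exactly $uL_H(F)v$.

Take the rules of $F$ in turn. If the RHS derives a word $x\notin L_H(F)$, present $uxv$ and add the rule. Otherwise skip it. Afterwards $L_H(F)=L_G(F)$.

*Stage 2: branching rules.* To add $X_i\to X_jX_k$, present the gate of $X_i$ filled with the feeds of $X_j$ and $X_k$. This string has level
$$N^2+2N+i+j(s+1)+k(s+1)^2,$$
which determines $(i,j,k)$. It therefore differs from every two-feed string produced by an earlier rule. Strings with one feed have level below $N^2+2N$. Strings with three or more feeds have level at least $N^2+3N$. So the example fails to parse, as required.

*Stage 3: linear rules.* Let $g$ and $f$ denote the current least levels of a gate and of a feed. Every string of $L(H)$ has length at least $(g+f)W$. The *gate spread* is the least $d$ such that every large non-terminal has a gate of level below $g+d$. The *feed spread* is defined in the same way from $f$. Both spreads start at no more than $\sigma$. We check below that all feed levels stay in $[3N/4,\,N+\sigma]$.

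We use two procedures, each applied to a chosen set of large non-terminals. In describing them, $g$ and $f$ keep their values from the start of the procedure.

In a *gate round*, let $d$ be the feed spread. List the set by non-increasing length of shortest word in $H$. Give the $i$th member a gate of level $g-d-i$, using as example that gate filled with a shortest word. The example has length less than
$$(g-d)W+(f+d)W=(g+f)W.$$
It is a shortest string through the new gate, and the examples of the round strictly decrease in length. Each is therefore shorter than every string derivable before it.

In a *feed round*, let $d$ be the gate spread. List the set by non-increasing length of shortest context in $H$ at the start of the round. Give the $i$th member a feed of level $f-d-i$, using as example that feed in that shortest context. Again the examples are shorter than $(g+f)W$ and strictly decrease in length. To see that each fails to parse, consider a derivation available just before it is presented.

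- If it uses no feed from this round, its yield has length at least $(g+f)W$.
- If it uses two or more feeds, its yield has level at least $g+3N/2\ge g+f$.
- If its only feed was added earlier in this round, the context of that feed existed at the start of the round. Its yield is then at least as long as the earlier example.

In each case the yield is longer than the present example.

Now let $X\to FY$ be a linear rule with $F$ finite. The case $X\to YF$ is symmetric. We add it in five steps.

1. Perform a gate round on $\{X\}$, and call the new gate $(u,v)$.
2. Perform a feed round on $\{Y\}$, and call the new feed $y$.
3. Present $ucyv$, where $c$ is a shortest word of $F$, and add the rule.
4. Perform a gate round on all large non-terminals.
5. Perform a feed round on all large non-terminals.

We must check that the example of step 3 fails. It has level $g+f$. Any existing derivation of it must therefore use the unique lowest gate $(u,v)$ and exactly one feed, the unique lowest feed $y$. That derivation passes from $X$ to $Y$ by linear rules, whose finite children contribute exactly $|c|$ terminals in all.

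Since $|c|\ge1$, at least one linear rule is used. The last one has large child $Y$, so its RHS is $FY$, and it contributes at least $|c|$ terminals. Any other rule would contribute at least one more. The derivation thus uses $X\to FY$ itself, which has not yet been added. So no such derivation exists.

It remains to track the levels. Suppose both spreads are at most $\sigma$ before step 1. Step 1 lowers $g$ by at most $\sigma+1$ and leaves a gate spread of at most $2\sigma+1$. Step 2 lowers $f$ by at most $2\sigma+2$ and leaves a feed spread of at most $3\sigma+2$. Step 4 lowers $g$ by at most $3\sigma+2+s$, and step 5 lowers $f$ by at most $2s$. Both spreads are then $s\le\sigma$.

Each linear rule thus lowers $g$ and $f$ by at most $5\sigma$. The whole stage lowers them by at most $5\sigma q\le N/4$. This confirms the range of feed levels, and shows that the reserves we used exist.

*Stage 4: exit rules.* Take the large non-terminals $X$ in turn. Give $X$ a gate $(u,v)$ of level $g-2N$, where $g$ is the current least gate level. Use as example this gate filled with the first feed of $X$. The example has level below $g$, so it fails to parse.

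Then take the exit rules of $X$ in turn. Skip a rule if every word of its RHS is already in $L_H(X)$. Otherwise choose such a word $x\notin L_H(X)$, present $uxv$, and add the rule. Since $|x|\le2\tau$, this string has the level of the new gate, which is below that of every other gate. It could have been derived only if $x\in L_H(X)$, so it fails to parse.

At the end, every gate has level at least $N^2-N/4-2sN\ge N$. This gives (1). Every rule of $\Gamma$ has been added, except for rules whose words were already derivable. So $L_\Gamma(X)\subseteq L_H(X)$. A derivation from $X$ that does not lie in $\Gamma$ uses a feed, and every feed has length at least $3NW/4>K$. This gives (2). Property (3) holds by construction.

There are at most $s+n+2nN^2$ seeds and at most $m+s^3+q(2s+3)+s(m+1)$ other examples. All have level $O(nN^2)$. Since $s\le 2b(M+1)$, the stated bounds follow. ∎

## 7 Bounds for the Whole Course

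We now connect the hidden grammar to the start symbol. Assume for the moment that $L$ is infinite.

Call a non-terminal *top* if it is shallow and infinite. The symbol $S$ is top. The parent of a top node is top, and its sibling is finite. So the top nodes of a derivation tree form a path from the root, with no repeated label.

A *top rule* is a rule with a top child. An *entry rule* is a rule of a top non-terminal that has a deep infinite child. In both kinds of rule, every non-terminal child that is not top is deep. From each top non-terminal, some sequence of top rules leads to an entry rule, for otherwise it would have only finitely many words.

An *entry place* is a place $p$ in an entry rule. Write $A_p$ for the left hand side of that rule. Let $\alpha(p,k)$ be the version of its RHS that has $[p,k]$ at $p$, and $[p',0]$ at the other place $p'$ if there is one. Let $\mu(p,k)$ be the length of a shortest word of $\alpha(p,k)$ in $\Gamma$. Put $K_0=(2M+3)\tau$. Every string of level greater than $M$ is longer than $K_0$.

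**Lemma 4:**

(a) $\mu(p,k)$ is strictly increasing in $k$, and $|uv|+\mu(p,k)\le K_0$ for every context $(u,v)$ of $A_p$ and every $k\le M$.

(b) For every $w\in L$ longer than $K_0$, there is an entry place $p$ such that $w=uxv$, where $(u,v)$ is a context of $A_p$ and $\alpha(p,k)$ derives $x$ in $\Gamma$ for every $k\le M$.

**Proof:** We have $\mu(p,k)=t_k(B)+t(C)$, where $B$ is the symbol at $p$ and $C$ is its sibling. Part (a) now follows from Lemma 2(a) and (d).

For (b), take the last top node in a tree for $w$. Its context has length at most $\tau$. If it had no infinite child with a subtree of weight at least $M$, then Lemma 2 would give $|w|\le(2M+1)\tau$. So it has such a child. That child is not top, and hence occupies an entry place with the required property. ∎

Part (b) says that any choice of $k$ covers the long strings. Part (a) lets us choose $k$ so that different entries produce shortest strings of different lengths. The entries can then be taught from the longest to the shortest.

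**Theorem 2:** Let $G$ be a CNF or right linear grammar with $n$ non-terminals, $m$ rules and a non-empty language $L$. Then $L$ is reached by a course in the same format with $m^{O(1)}$ examples. Every example, in either phase, has length at most $n^{O(1)}2^n$ in the CNF case and $m^{O(1)}$ in the right linear case. The course can be computed from $G$.

**Proof:** If $L$ is finite, its strings have length at most $\tau$. In that case start with the empty course and go directly to the last step below.

Otherwise let $M$ be the number of entry places. Let $h$ be the number of top non-terminals plus the number of top rules. Begin with the course of Lemma 3 for $K=(M+3h+1)W$.

*Additional seeds.* Give the top non-terminals $A$ and the top rules $\rho$ distinct numbers $j_A$ and $j_\rho$ in $(M,M+h]$. For each top $A\ne S$, plant a $j_A$-word of $A$ in any context, and call its node $\hat A$. Put $\hat S=S$.

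For each top rule $\rho$, choose a sequence of top rules that starts at $S$, includes $\rho$, and leads to an entry rule. For each infinite child in that entry rule, plant a seed with a marked node of its type. Use a $j_\rho$-word for one such child, and a $0$-word for the other if there is one. These children are deep, so we can choose their contexts to give all these seeds distinct levels in $(M+h,M+3h]$.

The additional seeds are distinct and shorter than $K$, so late planting applies.

*Top rules.* For each top rule $\rho$, form a tree that follows its chosen sequence, using the symbols $\hat A$ and the finite non-terminals of $\Gamma$. End with the entry rule, using the nodes just planted as its infinite children. Present the yield of this tree, which has level $j_\rho$.

Contexts of top non-terminals have length at most $\tau$. So every string derivable before this step is longer than $K$, or is an additional seed, or has level $j_A$ for some $A$, or has level $j_{\rho'}$ for an earlier rule $\rho'$. The example therefore fails to parse.

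After these steps every top rule has been copied, so the contexts of $\hat A$ in $H$ are exactly those of $A$ in $G$. Every string of $L(H)$ is still longer than $K_0$.

*Entry rules.* Let $c_p$ be the length of a shortest context of $A_p$. By Lemma 4(a), we can choose $k_p\le M$ for one entry place after another so that the numbers
$$\lambda_p=c_p+\mu(p,k_p)\le K_0$$
are distinct. Add the rules $\hat A_p\to\alpha(p,k_p)$ in decreasing order of $\lambda_p$.

By Lemma 3(2), a shortest string whose derivation uses the new rule has length exactly $\lambda_p$. It is shorter than every string derivable before, so it serves as the example. By Lemma 4(b), the resulting grammar generates every string of $L$ longer than $K_0$.

*The remaining strings.* Fix a $G$-tree for each string of $L$ that is still missing. Choose at most $n$ of these strings whose trees together contain every non-terminal that occurs in any of the fixed trees. Add them to the seeds by late planting, and select one planted copy of each such non-terminal.

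While a string is missing, present it with its fixed tree relabelled by the selected copies. As in Theorem 1, this takes at most $m$ steps. The examples have length at most $K_0$, or at most $\tau$ if $L$ is finite. The course now reaches $L$.

The numbers $M$, $h$ and $K/\tau$ are $O(n+b)$. Lemma 3 therefore gives $m^{O(1)}$ examples of length $(n+b)^{O(1)}\tau$, which yields both length bounds.

Finally, it is decidable whether a context free language is finite [6]. Applying this to the words of $A$, and to the strings $u\#v$ with $(u,v)$ a context of $A$, classifies the non-terminals. Every other choice is a bounded search. So the course is computable. ∎

In Theorem 2 one example may add several rules. VanLehn [12] proposed, as a felicity condition on teaching, that a lesson should introduce only one new subprocedure. The next theorem meets the analogous condition in the second phase. Each generalizing completion is then as small as possible, and its one rule is needed to parse the example.

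**Theorem 3:** Under the hypotheses of Theorem 2, $L$ is reached by a course, computable from $G$, in which every generalizing completion adds exactly one rule. Every example has length at most $2^{O(n)}$ in the CNF case and $m^{O(1)}$ in the right linear case. No polynomial bound on the number of examples is claimed.

**Proof:** If $L$ is finite, plant all of it. Otherwise define a *class* to be a triple $(p,i,j)$, where $p$ is an entry place and $A_p$ has a context $(u,v)$ with $|u|=i$ and $|v|=j$. Let $M\le 2b(\tau+1)^2$ be the number of classes, and put $h=n(\tau+1)^2$. Begin with the course of Lemma 3 for $K=(M+h+1)W$.

For each top $A\ne S$ and each context $(u,v)$ of $A$, plant a string $uyv$ and call the node above $y$ by the name $A_{u,v}$. Here $y$ is an $l$-word of $A$, where $l\in(M,M+h]$ is assigned injectively to the triple $(A,|u|,|v|)$. Seeds from different triples have different levels. Seeds from the same triple differ in their prefix $u$ or their suffix $v$. All are shorter than $K$, so late planting applies. Put $S_{\varepsilon,\varepsilon}=S$. Every string derivable so far is longer than $K_0$.

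By Lemma 4(a), choose $k\le M$ for each class $(p,i,j)$ so that the numbers $\lambda=i+j+\mu(p,k)$ are distinct. Treat the classes in decreasing order of $\lambda$. Within a class, take each context $(u,v)$ of $A=A_p$ with $|u|=i$ and $|v|=j$. Present $uxv$, where $x$ is a shortest word of $\alpha(p,k)$, and add the single rule $A_{u,v}\to\alpha(p,k)$.

The example has length $\lambda$. Any string of that length which is already derivable comes from an earlier context in the same class. It has a different prefix of length $i$ or a different suffix of length $j$. So the example fails to parse.

By Lemma 4(b), the strings still missing at the end have length at most $K_0$. Add all of them to the seeds by late planting. The course now reaches $L$. Its example lengths are polynomial in $n$, $b$ and $\tau$, and it is computable as before. ∎

## 8 Conclusion

Nowlan's theorem says that a context free target can be reached by parse completion. We have found how long the examples must be. For CNF grammars with $n$ non-terminals, the worst-case length is $\Theta(2^n)$ for the seeds alone and $2^{n+O(\log n)}$ for the whole course. For right linear grammars, including nondeterministic ones, a whole course of polynomial size exists. Ambiguity can make the target's own rules impossible to teach within any computable length, but a suitably redundant grammar for the same language can be taught within these bounds.

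Like the theorem they strengthen, these results show that a successful branch exists. They do not tell the learner which branch it is, and they do not cover the parsimony pruning of [10, Section 6]. Our teacher also withholds short strings and does not present the generalizing examples in order of length. We leave open whether a computable bound survives when every string of the language must be presented, shortest first.
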